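\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cT{\mathcal T}
\def\cU{\mathcal U}
\def\cZ{\mathcal Z}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{Condorcet Tournaments and Unavoidable Ranking Paradoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking method suffers from the inversion paradox if, in some tournament, deleting the last player reverses the ranking of all the others. Ch\`eze and Fieux proved that this happens for every method that is natural, is reducible by Condorcet tournaments and has the long tournament property. We show that the third hypothesis can be removed. With the first two, every strict ranking of $n\geq 3$ players can be followed, after one deletion, by every strict ranking of the other $n-1$. An explicit tournament with $n^2-n+1$ rounds does this for all such methods at once, and for some of them no shorter tournament gives an inversion. We then determine exactly which lists of strict rankings on subsets of the players are unavoidable, both under the two hypotheses and under all three. For instance, under the two hypotheses, an inversion of the $m$ remaining players, $3\leq m<n$, is unavoidable if and only if $m$ and $n$ are coprime. Finally, we show that the Markov method suffers from the inversion paradox for every $n\geq 3$ and every parameter $0<\alpha<1$.
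\end{abstract}

\maketitle

\section{Introduction.}

When an athlete is disqualified after a competition, his or her results are erased and the standings are computed again. This can change the order of the other competitors. Kondratev, Ianovski and Nesterov \cite{KIN} describe such a case in biathlon.

The extreme form of this phenomenon is the \emph{inversion paradox}. A tournament ends with the ranking $P_1\succ P_2\succ\cdots\succ P_n$, the matches of $P_n$ are erased, and the same method now returns $P_{n-1}\succ\cdots\succ P_2\succ P_1$. In voting theory, Fishburn \cite{Fishburn} found inversions for monotone scoring rules. For large classes of scoring rules, Saari showed that the ranking obtained after a deletion can be arbitrary \cite{Saari82} and treated successive deletions \cite{Saari84}. He also studied the ``dictionary'' of all the lists of rankings that a given scoring rule produces on subsets of the candidates \cite{Saari89,Saari90}.

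Those results concern rules given by a formula. Ch\`eze and Fieux \cite[Theorem~16]{CF} obtained the paradox from axioms: it occurs for every ranking method that is \emph{natural}, is \emph{reducible by Condorcet tournaments} and has the \emph{long tournament property} (the definitions are recalled below). The Borda, Massey and Colley methods are of this kind. The length of the tournament in their proof depends on the method. They end their article by asking which of the last two properties one should give up in order to escape the paradox.

In this article we show that giving up the long tournament property does not help. Our first result, Theorem~\ref{thm:main}, assumes reducibility only. It says that, on sums of perfect tournaments, the ranking before a deletion puts no constraint on the ranking after it. Hence every natural and reducible method suffers from the inversion paradox. The tournament that shows this is explicit and does not depend on the method. Each pair of players meets $n^2-n+1$ times in it, and this number cannot be lowered for the class as a whole, even if all three properties are assumed (Proposition~\ref{prop:optimal}).

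Our second result, Theorem~\ref{thm:scenarios}, says how far the conclusion can be strengthened. Let us prescribe a strict ranking on each of several subsets of the players. We give a necessary and sufficient condition for every natural and reducible method to produce these rankings in some tournament. We give another one for the methods having all three properties. With three properties, arbitrary strict rankings occur along any sequence of deletions. With two properties there are arithmetic obstructions: an inversion of the $m\geq3$ remaining players is unavoidable exactly when $\gcd(n,m)=1$. As an application we treat the Markov method, for which \cite{CF} gives an inversion with five players and a parameter above about $0.59$. We obtain one for all $n\geq 3$ and all $0<\alpha<1$.

Several ideas used below come from earlier work. The effect of deleting one player from a Condorcet tournament is \cite[Lemma~15]{CF}. Separating the results into a part measured by the Borda count and a cyclic part, over the reals, goes back to Zwicker \cite{Zwicker} and Saari \cite{Saari00}, who uses Condorcet components to explain changes of ranking. Our axioms only allow whole Condorcet tournaments to be removed, so we have to work over the integers. This is the source of the arithmetic conditions.

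\subsection{Notations and definitions.}
We work in the setting of \cite{CF}. Throughout, $N=\{P_1,\ldots,P_n\}$ with $n\geq 3$, and every set of players has at least two elements. We write $s=|S|$ and $m=|M|$.

A \emph{tournament} on a set $S$ is a finite collection of matches between players of $S$, with their scores. Repetitions are allowed and the order of the matches is not recorded. The union of two tournaments is written $\cT_1+\cT_2$. For $M\subset S$, the tournament $\cT|_M$ on $M$ is obtained by erasing all the matches of the players outside $M$. A \emph{ranking method} $f$ assigns to each tournament on $S$ a weak ordering of $S$. The word \emph{order} always means a strict total order.

Let $\sigma$ be an order on $S$. We write $\pos_\sigma(i)\in\{1,\ldots,s\}$ for the position of the player $i$. The \emph{rotation} $\sigma^{(j)}$, with $j$ taken modulo $s$, is obtained by moving the first $j$ players to the end.

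\begin{definition}
In the \emph{perfect tournament} $\cT_\sigma$, any two players meet once and the one ranked higher by $\sigma$ wins $1$--$0$. The \emph{Condorcet tournament} associated with $\sigma$ is
$$\cC_\sigma=\cT_{\sigma^{(0)}}+\cT_{\sigma^{(1)}}+\cdots+\cT_{\sigma^{(s-1)}}.$$
A \emph{season} on $S$ with $t\geq1$ \emph{rounds} is a sum of $t$ perfect tournaments on $S$, not necessarily distinct.
\end{definition}

The restriction of a season is a season with the same number of rounds.

\begin{definition}[\cite{CF}]
In the following conditions all tournaments are on the same set of players, which is arbitrary. A ranking method $f$
\begin{itemize}
\item[-] is \emph{natural} if $f(\cT_\sigma)=\sigma$ for every order $\sigma$;
\item[-] is \emph{reducible} (by Condorcet tournaments) if $f(\cT+k\cC)=f(\cT)$ for every season $\cT$, every Condorcet tournament $\cC$ and every integer $k\geq 0$;
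\item[-] has the \emph{long tournament property} if, for all seasons $\cT_1,\cT_2$ such that $f(\cT_2)$ is an order, $f(\cT_1+k\cT_2)=f(\cT_2)$ for all large $k$.
\end{itemize}
A tournament $\cT$ on $N$ gives an \emph{inversion paradox} for $f$ if $f(\cT)$ is an order $\sigma$ and $f(\cT|_M)$ is the reverse of $\sigma|_M$, where $M$ is $N$ without the last player of $\sigma$.
\end{definition}

In voting theory, a reducible method is said to cancel properly \cite{BL}.

\subsection{Seasons as matrices.}
A season is determined by the matrix whose $(i,j)$ entry is the number of wins of $i$ against $j$, and we identify the two. For a matrix $W$ we write $w(W)$ for the vector of its row sums and $W|_S$ for the submatrix indexed by $S\times S$. The \emph{Borda method} ranks the players by their numbers of wins $w(\cT)$. For a season with $t$ rounds, the vector
$$p(\cT)=w(\cT-\cT^{\top})=2w(\cT)-t(s-1)\mathbf 1$$
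of wins minus losses gives the same ranking. Here $\mathbf 1=(1,\ldots,1)^\top$. We set
$$\rho_\sigma=p(\cT_\sigma),\qquad\text{that is,}\qquad \rho_\sigma(i)=s+1-2\pos_\sigma(i).$$

Let $\Gamma_S$ be the additive group of integer matrices $W$ indexed by $S$, with zero diagonal, such that $W_{ij}+W_{ji}$ has the same value $t(W)$ for all $i\neq j$. Let $L_S$ be the subgroup generated by the Condorcet tournaments on $S$. A Condorcet tournament has $s$ rounds and gives all players the same number of wins. Hence, for a season $\cT$ on $S$,
\begin{equation}\label{eq:class}
\cT-\cT_\sigma\in L_S\quad\Longrightarrow\quad
\begin{cases}
t(\cT)\equiv 1 \pmod s,\\
w(\cT)-w(\cT_\sigma)\text{ is a constant vector.}
\end{cases}
\end{equation}
In particular, the Borda ranking of such a season is $\sigma$.

\section{Inversion without the long tournament property.}

\subsection{A general result.}
We first describe what remains of a Condorcet tournament when several players are deleted. The case $d=1$ is \cite[Lemma~15]{CF}.

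\begin{lemma}\label{lem:circle}
Let $M\subsetneq N$, let $d=n-m$ and let $\tau$ be an order on $M$. For any rotations $\tau_1,\ldots,\tau_d$ of $\tau$, not necessarily distinct, there is a Condorcet tournament $\cC$ on $N$ such that
$$\cC|_M=\cC_\tau+\cT_{\tau_1}+\cdots+\cT_{\tau_d}.$$
\end{lemma}

\begin{proof}
Write $N\setminus M=\{x_1,\ldots,x_d\}$. Place the players of $M$ on a circle in the order $\tau$, and put $x_j$ in the gap that precedes the first player of $\tau_j$. Reading the circle from each of its $n$ points gives the $n$ rounds of a Condorcet tournament $\cC$. The readings that start in $M$ restrict to the $m$ rotations of $\tau$. The reading that starts at $x_j$ restricts to $\tau_j$.
\end{proof}

The next lemma is the key step. By adding Condorcet tournaments on $N$ we can create any perfect tournament on $M$. We can also cancel one, by completing it to Condorcet tournaments on $M$.

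\begin{lemma}\label{lem:plusminus}
Let $M\subsetneq N$ with $\gcd(n,m)=1$. Let $b\in\{1,\ldots,m-1\}$ satisfy $bn\equiv1\pmod m$ and put $a=m-b$. For every order $\tau$ on $M$ there are a sum $\cZ_\tau^+$ of $b$ Condorcet tournaments on $N$ and a sum $\cZ_\tau^-$ of $a$ Condorcet tournaments on $N$ such that
$$\cZ^+_\tau|_M=\cT_\tau+\frac{bn-1}{m}\,\cC_\tau,
\qquad
\cT_\tau+\cZ^-_\tau|_M=\frac{an+1}{m}\,\cC_\tau .$$
\end{lemma}

\begin{proof}
Put $d=n-m$, so that $bd\equiv1$ and $ad\equiv-1$ modulo $m$. Cut the list $\tau^{(0)},\ldots,\tau^{(bd-1)}$ into $b$ blocks of length $d$, apply Lemma~\ref{lem:circle} to each block, and call the sum $\cZ_\tau^+$. The list contains every rotation $(bd-1)/m$ times, and $\tau$ once more. Thus
$$\cZ_\tau^+|_M=b\,\cC_\tau+\frac{bd-1}{m}\,\cC_\tau+\cT_\tau,$$
which is the first identity. Build $\cZ_\tau^-$ in the same way from the list $\tau^{(1)},\ldots,\tau^{(ad)}$. Together with $\tau^{(0)}=\tau$, this list contains every rotation $(ad+1)/m$ times. This gives the second identity.
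\end{proof}

\begin{theorem}\label{thm:main}
Let $M\subsetneq N$ with $\gcd(n,m)=1$, as is always the case when one player is deleted. Let $\cA$ be any season on $N$ and $\cB$ any season on $M$. There is a season $\cT$ on $N$ such that every reducible ranking method $f$ satisfies
$$f(\cT)=f(\cA)\qquad\text{and}\qquad f(\cT|_M)=f(\cB).$$
If $\cA$ and $\cB$ are perfect tournaments, then $\cT$ can be taken with $nm+1$ rounds.
\end{theorem}

\begin{proof}
Write $\cA|_M=\sum_i\cT_{\pi_i}$ and $\cB=\sum_j\cT_{\tau_j}$, and set
$$\cT=\cA+\sum_i\cZ^-_{\pi_i}+\sum_j\cZ^+_{\tau_j}.$$
This is $\cA$ plus Condorcet tournaments on $N$. Removing them one at a time gives $f(\cT)=f(\cA)$. By Lemma~\ref{lem:plusminus},
$$\cT|_M=\cB+\frac{an+1}{m}\sum_i\cC_{\pi_i}+\frac{bn-1}{m}\sum_j\cC_{\tau_j}.$$
The two coefficients are nonnegative integers, so $f(\cT|_M)=f(\cB)$. When $\cA$ and $\cB$ are perfect, $\cT$ has $1+an+bn=nm+1$ rounds.
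\end{proof}

\begin{corollary}\label{cor:inversion}
Let $f$ be a reducible ranking method.
\begin{enumerate}
\item[i.] Some season on $N$ gives an inversion paradox if and only if there is an order $\sigma$ on $N$ with the following property: both $\sigma$ and the reverse of $\sigma$ without its last player are values of $f$ on seasons.
\item[ii.] Suppose that $f$ is also natural. For every order $\sigma$ on $N$, every player $x$ and every order $\tau$ on $N\setminus\{x\}$, there is a season $\cT$ with $n^2-n+1$ rounds, independent of $f$, such that $f(\cT)=\sigma$ and $f(\cT|_{N\setminus\{x\}})=\tau$. In particular, $f$ suffers from the inversion paradox for every $n\geq3$.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition in (i) is necessary because the restriction of a season is a season. It is sufficient by Theorem~\ref{thm:main} with $m=n-1$. For (ii), take $\cA=\cT_\sigma$ and $\cB=\cT_\tau$.
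\end{proof}

\begin{example}
Let $n=5$, and abbreviate $P_1\succ\cdots\succ P_5$ to $12345$. The construction gives the season with $21$ rounds
$$\cT=\cT_{12345}+\cC_{52341}+\cC_{53412}+\cC_{54123}+\cC_{54321}
=\begin{pmatrix}
0&13&10&7&14\\
8&0&13&10&12\\
11&8&0&13&10\\
14&11&8&0&8\\
7&9&11&13&0
\end{pmatrix}.$$
When $P_5$ is deleted, it becomes $\cT_{4321}+\cC_{4321}+4\,\cC_{1234}$. Every natural and reducible method therefore returns $12345$ and then $4321$. For instance, the numbers of wins are $(44,43,42,41,40)$ before the deletion and $(30,31,32,33)$ after it.
\end{example}

\begin{remark}
Part (i) shows that naturality can be replaced by other mild assumptions. Suppose that a reducible method commutes with renaming the players, and that it has no ties on at least one season with $n$ players and at least one with $n-1$ players. Then it takes all orders on these sets as values, so it suffers from the paradox. Some assumption is needed, since the method that always ties everybody is reducible.

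Reducibility cannot be removed. Consider the Kemeny method: return the order that maximizes the number of matches won by the higher ranked player if this order is unique, and tie everybody otherwise. This method is natural and has the long tournament property. If $\sigma$ is the unique maximizer for $\cT$, then its restriction is the unique maximizer once its last player is deleted, since that player can be appended to any competing order (see \cite{Young}). So this method never gives an inversion paradox.
\end{remark}

\begin{remark}
The identities in Lemmas~\ref{lem:circle} and~\ref{lem:plusminus} hold between collections of rounds, and not only between collections of matches. Reading each round as a ballot, we see that Theorem~\ref{thm:main} also holds for every anonymous voting rule that cancels properly. In particular, a single electorate of $n^2-n+1$ voters gives the conclusion of \cite{Fishburn,Saari82}, for strict rankings, simultaneously for all scoring rules with strictly decreasing scores.
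\end{remark}

\subsection{The number of matches is optimal.}
Particular methods have shorter inversions: the five-player example in \cite{CF} for the Borda method has $11$ rounds. However, no bound better than ours follows from the axioms.

\begin{proposition}\label{prop:optimal}
For each $n\geq3$ there is a natural and reducible method $f$ with the long tournament property for which the following holds. Let $M\subsetneq N$ with $\gcd(n,m)=1$, and let $\cT$ be a tournament on $N$ such that $f(\cT)=\sigma$ and $f(\cT|_M)=\tau$ are orders with $\tau\neq\sigma|_M$. Then $\cT$ is a season with at least $nm+1$ rounds. In particular, an inversion paradox on $N$ requires at least $(n^2-n+1)\binom n2$ matches.
\end{proposition}

\begin{proof}
Call a season $\cT$ on $S$ \emph{decisive} if $\cT-\cT_\pi\in L_S$ for some order $\pi$, or if two coordinates of $w(\cT)$ differ by more than $n^3$. Let $f$ return the Borda ranking on decisive seasons and tie everybody on all other tournaments.

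This method is natural. It is reducible, because adding a Condorcet tournament changes neither the class modulo $L_S$ nor the differences between numbers of wins. If $f(\cT_2)$ is an order, then the coordinates of $w(\cT_2)$ are distinct. For large $k$ the season $\cT_1+k\cT_2$ is then decisive and has the same Borda ranking as $\cT_2$. So $f$ has the long tournament property.

Let $\cT$ be as in the statement. It is a season, since $f(\cT)$ is an order. Suppose that it has $t\leq nm$ rounds. Each player then has fewer than $n^3$ wins, so $\cT-\cT_\sigma\in L_N$ and $\cT|_M-\cT_\tau\in L_M$. By \eqref{eq:class}, $t\equiv1$ modulo $n$ and modulo $m$, hence $t=1$. Thus $\cT=\cT_\sigma$ and $\tau=\sigma|_M$, a contradiction.
\end{proof}

\section{Paradoxes with several deletions.}

\subsection{The unavoidable scenarios.}
We now prescribe rankings on several subsets at once. The following notion is a partial word in the language of Saari \cite{Saari89}.

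\begin{definition}
A \emph{scenario} is a family $\cF$ of subsets of $N$, with $N\in\cF$, together with an order $\sigma_S$ on each $S\in\cF$. A method $f$ \emph{realizes} the scenario if there is a tournament $\cT$ on $N$ such that $f(\cT|_S)=\sigma_S$ for all $S\in\cF$.
\end{definition}

We need two lemmas. The first one computes the group $L_S$. For a vector $u$, let $\nabla u$ be the matrix with entries $u_i-u_j$. For $a\neq b$, let $J_{ab}$ be the matrix with entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$ and zeros elsewhere. The standard basis vectors are written $e_a$.

\begin{lemma}\label{lem:lattice}
A matrix $E\in\Gamma_S$ belongs to $L_S$ if and only if its row sums are all equal and $E\equiv\nabla u\pmod s$ for some integer vector $u$.
\end{lemma}

\begin{proof}
If $j$ comes $d$ places after $i$ in $\sigma$, then $j$ precedes $i$ in exactly $d$ rotations of $\sigma$. Therefore
\begin{equation}\label{eq:condorcet}
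\cC_\sigma=s\,\cT_\sigma+\nabla\pos_\sigma .
\end{equation}
So Condorcet tournaments satisfy the two conditions, and so do all the elements of the group they generate.

Conversely, let $E$ satisfy the two conditions. The congruence gives $s\mid t(E)$. After subtracting $t(E)/s$ times a Condorcet tournament, we may assume that $E$ is antisymmetric. Its row sums are equal and add up to zero, so they vanish. Write $E=sF+\nabla u$, where $F$ is an antisymmetric integer matrix. Taking row sums gives $0=s\,w(F)+su-(\sum_iu_i)\mathbf 1$, hence $\nabla u=-\nabla w(F)$.

Apply \eqref{eq:condorcet} to an order beginning with $a\succ b$, and to the same order with $a$ and $b$ exchanged. Subtracting, we find that
$$\Delta_{ab}=sJ_{ab}-\nabla(e_a-e_b)$$
belongs to $L_S$. Numbering the players in any way, we conclude that
$$E=sF-\nabla w(F)=\sum_{a<b}F_{ab}\,\Delta_{ab}\in L_S.\qedhere$$
\end{proof}

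The second lemma turns integer matrices into actual seasons. It uses the standard device of adding equally many copies of all orders, as in \cite{Saari00}.

\begin{lemma}\label{lem:lift}
Let $\cH$ be a family of subsets of $N$ and let $W\in\Gamma_N$. For each $S\in\cH$, let $\cB_S$ be a season on $S$ or the zero matrix, and suppose that $W|_S-\cB_S\in L_S$. Then there is a season $\cT$ on $N$ such that, for each $S\in\cH$, the tournament $\cT|_S$ is the sum of $\cB_S$ and of Condorcet tournaments on $S$.
\end{lemma}

\begin{proof}
Each $J_{ab}$ is a difference of two perfect tournaments, and $W-t(W)\cT_\sigma$ is antisymmetric for any $\sigma$. So $W$ is an integer combination of perfect tournaments. Let $\cU_S$ be the sum of all $s!$ perfect tournaments on $S$. Then $\cT=W+k\,\cU_N$ is a season for large $k$, and
$$\cT|_S-\cB_S=(W|_S-\cB_S)+k\,\frac{n!}{s!}\,\cU_S.$$
Grouping the orders on $S$ into classes of rotations shows that $\cU_S$ is a sum of Condorcet tournaments in which every Condorcet tournament on $S$ appears. For large $k$, the right-hand side is therefore a combination of Condorcet tournaments with positive integer coefficients.
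\end{proof}

\begin{theorem}\label{thm:scenarios}
Let $(\sigma_S)_{S\in\cF}$ be a scenario.
\begin{enumerate}
\item[(a)] It is realized by every natural and reducible method if and only if there is $W\in\Gamma_N$ such that, for each $S\in\cF$, the matrix $W|_S-\cT_{\sigma_S}$ has equal row sums and is congruent modulo $|S|$ to $\nabla u^S$ for some integer vector $u^S$.
\item[(b)] It is realized by every natural and reducible method with the long tournament property if and only if, for every nonempty subfamily $\cH\subset\cF$, there are a real antisymmetric matrix $A$ indexed by $N$ and numbers $\lambda_S\geq0$, $S\in\cH$, not all zero, such that
\begin{equation}\label{eq:linear}
w(A|_S)=\lambda_S\,\rho_{\sigma_S}\qquad\text{for all }S\in\cH.
\end{equation}
\end{enumerate}
When the condition holds, the scenario is realized on a season. In case (a), the same season serves for all the methods.
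\end{theorem}

\begin{proof}
\emph{(a)} Suppose that $W$ exists. By Lemmas~\ref{lem:lattice} and~\ref{lem:lift}, there is a season $\cT$ such that each $\cT|_S$ is $\cT_{\sigma_S}$ plus Condorcet tournaments. Every natural and reducible method realizes the scenario on $\cT$.

For the converse, define $f_0(\cT)=\sigma$ if $\cT$ is a season on $S$ with $\cT-\cT_\sigma\in L_S$, and let $f_0$ tie everybody on all other tournaments. This is well defined by \eqref{eq:class}, and $f_0$ is natural and reducible. If $f_0$ realizes the scenario on $\cT$, then $\cT$ is a season because $N\in\cF$. By Lemma~\ref{lem:lattice}, we can take $W=\cT$.
\smallskip

\emph{(b), the condition is sufficient.} Let $f$ have the three properties. We show by induction on $|\cH|$ that, for every $\cH\subset\cF$, there is a season $\cT$ on $N$ with $f(\cT|_S)=\sigma_S$ for all $S\in\cH$. If $\cH$ is empty, any season will do.

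Let $\cH$ be nonempty. The solutions of \eqref{eq:linear} with $\lambda_S\geq0$ and $\sum\lambda_S=1$ form a nonempty rational polyhedron. Taking a rational point and clearing denominators, we may assume that $A$ and the $\lambda_S$ are integral. Put $\cH_0=\{S\in\cH:\lambda_S=0\}$. This is a proper subfamily of $\cH$.

By naturality and the long tournament property, $f(k\cT_\sigma)=\sigma$ for all large $k$. Choose a positive multiple $q$ of $n!$ so large that $\cB_S=2q\lambda_S\cT_{\sigma_S}$ satisfies $f(\cB_S)=\sigma_S$ for all $S\in\cH\setminus\cH_0$. For $S\in\cH_0$ the same formula gives $\cB_S=0$. For every $S\in\cH$, the entries of $qA|_S-\cB_S$ are divisible by $s$, and
$$w(qA|_S-\cB_S)=q\lambda_S\big(\rho_{\sigma_S}-2w(\cT_{\sigma_S})\big)=-q\lambda_S(s-1)\mathbf 1.$$
Hence $qA|_S-\cB_S\in L_S$ by Lemma~\ref{lem:lattice}. Lemma~\ref{lem:lift}, applied to $W=qA$, now gives a season $\cT_2$ such that
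\begin{itemize}
\item[-] $\cT_2|_S$ is a sum of Condorcet tournaments for $S\in\cH_0$;
\item[-] $f(\cT_2|_S)=f(\cB_S)=\sigma_S$ for $S\in\cH\setminus\cH_0$.
\end{itemize}
By induction, there is a season $\cT_1$ with $f(\cT_1|_S)=\sigma_S$ for all $S\in\cH_0$. Take $\cT=\cT_1+k\cT_2$ with $k$ large. Then $f(\cT|_S)=\sigma_S$ holds for $S\in\cH_0$ by reducibility, and for the other $S\in\cH$ by the long tournament property.
\smallskip

\emph{(b), the condition is necessary.} For $\varepsilon>0$, define $f_\varepsilon(\cT)=\sigma$ if $\cT$ is a season whose Borda ranking is the order $\sigma$ and the angle between $p(\cT)$ and $\rho_\sigma$ is less than $\varepsilon$. Let $f_\varepsilon$ tie everybody on all other tournaments. This method is natural. It is reducible because $p$ is additive and vanishes on Condorcet tournaments. For a season, the equality $f_\varepsilon(\cT)=\sigma$ says that $p(\cT)$ lies in a certain open cone. Since $p(\cT_1+k\cT_2)/k$ tends to $p(\cT_2)$, the method has the long tournament property.

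Suppose that each $f_\varepsilon$ realizes the scenario on a tournament $\cT_\varepsilon$. As before, $\cT_\varepsilon$ is a season. Fix a nonempty $\cH\subset\cF$, and let $V$ be the image of the linear map $A\mapsto(w(A|_S))_{S\in\cH}$ on real antisymmetric matrices. The vector
$$v_\varepsilon=\big(p(\cT_\varepsilon|_S)\big)_{S\in\cH}$$
is nonzero, and it lies in $V$ as the image of $\cT_\varepsilon-\cT_\varepsilon^\top$. Along some sequence $\varepsilon\to0$, the vectors $v_\varepsilon/\|v_\varepsilon\|$ converge to a unit vector $v\in V$. The $S$-component of $v_\varepsilon$ makes an angle less than $\varepsilon$ with $\rho_{\sigma_S}$. So the $S$-component of $v$ is $\lambda_S\rho_{\sigma_S}$ for some $\lambda_S\geq0$, and these numbers are not all zero. A preimage $A$ of $v$ satisfies \eqref{eq:linear}.
\end{proof}

Thus, whether a scenario is unavoidable is decided by one system of linear equations in integers in case (a), and by finitely many linear programs in case (b).

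\begin{example}
Prescribe $P_1\succ\cdots\succ P_n$ on $N$, and the reverse order on both $N\setminus\{P_{n-1}\}$ and $N\setminus\{P_n\}$. Let $\lambda,\mu,\nu$ be the three corresponding numbers in \eqref{eq:linear}. The row sums of $P_n$ and of $P_{n-1}$ give
$$A_{n,n-1}=\lambda(1-n)-\mu(n-2),\qquad A_{n-1,n}=\lambda(3-n)-\nu(n-2).$$
Antisymmetry gives $(n-2)(2\lambda+\mu+\nu)=0$, so $\lambda=\mu=\nu=0$. Each of the two reversals is unavoidable by Corollary~\ref{cor:inversion}, but the three properties do not force them to occur in the same tournament.
\end{example}

\subsection{Application to successive deletions.}
For nested subsets we get explicit answers, which show what the long tournament property adds to the other two.

\begin{corollary}\label{cor:chains}
Let $N=S_1\supsetneq S_2\supsetneq\cdots\supsetneq S_r$, with $r\geq2$, and let $m=|S_2|$.
\begin{enumerate}
\item[i.] A natural and reducible method with the long tournament property realizes every scenario on this chain.
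\item[ii.] If $m\geq3$ and $\gcd(n,m)>1$, then there is a natural and reducible method that realizes no scenario in which $\sigma_{S_2}$ is the reverse of $\sigma_N|_{S_2}$.
\item[iii.] All the scenarios on this chain are realized by all natural and reducible methods if and only if $r=2$ and either $m=2$ or $\gcd(n,m)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{i)} Let $\cH$ be a nonempty subfamily and let $S$ be its largest member. Choose $x\in S$ that belongs to no other member of $\cH$. Put $A_{ix}=-A_{xi}=\rho_{\sigma_S}(i)$ for $i\in S\setminus\{x\}$, and let the other entries of $A$ be zero. The coordinates of $\rho_{\sigma_S}$ add up to zero, so $w(A|_S)=\rho_{\sigma_S}$. The restriction of $A$ to every other member of $\cH$ vanishes. Theorem~\ref{thm:scenarios}(b) applies.
\smallskip

\emph{ii)} We use the method $f_0$ from the proof of Theorem~\ref{thm:scenarios}(a). Suppose that it realizes such a scenario on $\cT$. Choose $i,j,k\in S_2$ with $i\succ j\succ k$ in $\sigma_N$, and put $h(W)=W_{ij}+W_{jk}+W_{ki}$. We have $h(\nabla u)=0$, $h(\cT_{\sigma_N})=2$ and $h(\cT_{\sigma_{S_2}})=1$. By Lemma~\ref{lem:lattice},
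$$h(\cT)\equiv2\pmod n\qquad\text{and}\qquad h(\cT)\equiv1\pmod m.$$
This contradicts $\gcd(n,m)>1$.
\smallskip

\emph{iii)} If $r=2$ and $\gcd(n,m)=1$, apply Theorem~\ref{thm:main}. Suppose next that $r=2$ and $S_2=\{a,b\}$, with $a\succ b$ in $\sigma_N$. The season $\cT_{\sigma_N}$ gives $a\succ b$ on $S_2$. Now add two Condorcet tournaments in which $b$ comes respectively $2$ and $n-1$ places after $a$. By \eqref{eq:condorcet}, the resulting season satisfies
$$\cT_{ab}-\cT_{ba}=1+(n-4)+(2-n)=-1.$$
Its restriction to $S_2$ is thus $\cT_{b\succ a}$ plus Condorcet tournaments, which gives $b\succ a$.

In all the remaining cases $m\geq3$. By (ii), we only have to treat $r\geq3$ with $\gcd(n,m)=1$. Consider two scenarios that agree on $N$ and on $S_2$, and whose orders on $S_3$ differ by the exchange of two consecutive players $a,b$. Suppose that $f_0$ realizes them on $\cT$ and $\cT'$, and put $E=\cT-\cT'$. Then $E\in L_N$, so $E\equiv\nabla u\pmod n$ for some integer vector $u$. Also $E|_{S_2}\in L_{S_2}$, so the row sums of $E|_{S_2}$ are equal. Hence $mu_i\equiv mu_j\pmod n$ for all $i,j\in S_2$. As $m$ is invertible modulo $n$, all the entries of $E|_{S_2}$ are divisible by $n$. But by \eqref{eq:class}, the row sums of $a$ and $b$ in $E|_{S_3}$ differ by exactly $2$. This is impossible, since $n\geq4$.
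\end{proof}

For example, with the three properties there is a season in which the last player can be deleted again and again, until two players remain, and the ranking is reversed each time. With the first two properties and $n\geq5$, an inversion after deleting the last two players is unavoidable if and only if $n$ is odd.

\subsection{Application to the Markov method.}
We recall this method from \cite{CF}. Fix $0<\alpha<1$, and let $W_{ij}$ be the number of wins of $i$ against $j$. Put $G_{ij}=W_{ij}/\sum_kW_{kj}$, or $G_{ij}=1/s$ for all $i$ if $j$ is undefeated. The players are ranked by the coordinates of the unique vector $r$ such that
\begin{equation}\label{eq:markov}
r=\alpha Gr+\frac{1-\alpha}{s}\mathbf 1 .
\end{equation}
These coordinates add up to $1$. This method is not reducible in general \cite{CF}, so the previous theorems do not apply to it directly. We compare it with the Borda method on nearly balanced seasons. A first-order expansion of the same kind is used by Tran \cite{Tran} for the Perron eigenvector.

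Let $\cD$ be the season in which each player beats each other player once. It is the sum of two opposite perfect tournaments.

\begin{proposition}\label{prop:markov}
Let $\cT$ be a season with $s\geq3$ players whose Borda ranking is an order $\sigma$. For all large $k$, the Markov ranking of $\cT+k\cD$ is $\sigma$.
\end{proposition}

\begin{proof}
Put $A=\cT-\cT^\top$, $p=p(\cT)$ and $\varepsilon=1/(t(\cT)+2k)$. The matrix $\cT+k\cD$ is proportional to $\cD+\varepsilon A$, so $G$ has zero diagonal and
$$G_{ij}(\varepsilon)=\frac{1+\varepsilon A_{ij}}{s-1-\varepsilon p_j}\qquad(i\neq j).$$
The solution $r(\varepsilon)$ of \eqref{eq:markov} is smooth near $\varepsilon=0$, and $r(0)=\mathbf 1/s$. The coordinates of $p$ add up to zero, and so do those of $r'(0)$. Hence
$$G'(0)\mathbf 1=\frac{p}{s-1}-\frac{p}{(s-1)^2},\qquad G(0)\,r'(0)=-\frac{r'(0)}{s-1}.$$
Differentiating \eqref{eq:markov} and solving for $r'(0)$, we obtain
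$$r(\varepsilon)=\frac{\mathbf 1}{s}+\varepsilon\,\frac{\alpha(s-2)}{s(s-1)(s-1+\alpha)}\,p+O(\varepsilon^2).$$
The coefficient of $p$ is positive and the coordinates of $p$ are distinct. So $r(\varepsilon)$ and $p$ give the same ranking for small $\varepsilon>0$.
\end{proof}

\begin{corollary}
Let $0<\alpha<1$. The Markov method realizes every scenario that satisfies the condition of Theorem~\ref{thm:scenarios}(b) and whose sets all have at least three players. It suffers from the inversion paradox for every $n\geq3$.
\end{corollary}

\begin{proof}
The Borda method has the three properties \cite[Proposition~19]{CF}, so it realizes the scenario on a season $\cT$. Apply Proposition~\ref{prop:markov} to each $\cT|_S$. For large $k$, the Markov method realizes the scenario on $\cT+k\cD$. By Corollary~\ref{cor:chains}(i), this gives an inversion paradox for $n\geq4$.

For $n=3$, let $P_2$ beat $P_1$ three times, let $P_3$ beat $P_1$ twice and let $P_1$ beat $P_3$ once. With $\gamma=(\alpha r_2+1-\alpha)/3>0$, equation \eqref{eq:markov} reads
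$$r_1=\alpha r_3+\gamma,\qquad r_2=\tfrac35\alpha r_1+\gamma,\qquad r_3=\tfrac25\alpha r_1+\gamma.$$
The first and third equations give $r_3/r_1=(1+2\alpha/5)/(1+\alpha)>3/5$. Hence $r_1>r_2>r_3$. After $P_3$ is deleted, the new ratings satisfy $r_2-r_1=\alpha r_1>0$.
\end{proof}

\section{Conclusion.}

A natural ranking method that ignores Condorcet tournaments cannot avoid the inversion paradox, however it behaves on long tournaments. The reason is that Condorcet tournaments on $n$ players, which such a method does not see, can both create and cancel any perfect tournament on $n-1$ players. A natural method that avoids the paradox must therefore give up reducibility, and the Kemeny method shows that it can keep the long tournament property. That property matters when several deletions are considered, and Theorem~\ref{thm:scenarios} gives its exact effect on lists of strict rankings.

Two questions are left open. Our impossibility results apply to all methods, but the methods that show their sharpness declare many ties. Are more scenarios unavoidable, or shorter inversions guaranteed, for methods that never declare a tie? Moreover, all our results concern existence. They do not address the question, raised in \cite{CF}, of how likely an inversion is in a random tournament.

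\end{document}
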